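# THE DUPIN INDICATRIX AND CHANGES OF VARIABLES FOR NONSMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Second order epi derivatives, Dupin indicatrix, convex functions, prox-regular functions, splitting lemma.

## 1. INTRODUCTION

There are two ways of measuring the curvature of a nonsmooth function. Following the function along fixed rays leads to pointwise second derivatives, while letting the direction vary leads to Rockafellar's *second epi derivatives* [1, 2]. The same alternative occurs in the work of Busemann and Feller [3], who construct the *Dupin indicatrix* of a convex surface both from normal sections and from rescaled sections parallel to a supporting plane.

For a convex function $f$ on $\mathbb R^d$, Hiriart-Urruty and Seeger [4] proved that the parallel sections converge if the pointwise and epigraphical limits agree up to closure. Noll [5, theorem 3.1] removed this side condition, which may fail. He showed that the indicatrix exists if and only if $f$ has a second epi derivative $q$, and that it then equals $\{q\le\frac12\}$. Moussaoui and Seeger [6] later studied the dual object, the second order subdifferential, in reflexive spaces. For classes of functions having second epi derivatives see [2, 7].

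Here we show that the existence of the indicatrix implies much more than epi convergence. Put
$$g(z)=f(x+z)-f(x)-\langle y^*,z\rangle. \tag{1.1}$$
We start from the elementary observation that, once the indicatrix is given a second sheet, Noll's equivalence holds for every function on a normed space. Our two main results concern $\mathbb R^d$ and changes of variables of the form $\Phi(z)=z+o(|z|)$.

The first applies when $f$ is convex, or locally Lipschitz and prox-regular. If the indicatrix exists, there is a $C^1$ diffeomorphism $\Phi$ such that
$$q(h)=\lim_{t\to0^+}\frac{g(\Phi(th))}{t^2}\qquad\text{for every }h. \tag{1.2}$$
Thus the epi derivative is a pointwise derivative in suitable coordinates, and the side condition of [4] becomes necessary as well as sufficient when $C^1$ coordinates are admitted. No modulus of continuity can be prescribed for $\Phi'$.

The second result replaces the limit by an identity. Let $f$ be finite and convex, with an indicatrix symmetric about $0$. Then there are an orthogonal decomposition $\mathbb R^d=N\oplus U\oplus V$ and a local homeomorphism $\Phi$ with
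$$g(\Phi(n+u+v))=a(n)+q(u)+b(v), \tag{1.3}$$
where $a,b$ are convex, $a(n)/|n|^2\to0$ and $b(v)/|v|^2\to\infty$ at the origin. The indicatrix may be unbounded and have empty interior. Symmetry can be weakened, and we determine exactly which indicatrices admit such a splitting.

Let us indicate the closest earlier work. In [8] the epi derivative is realized along a separate curve for each direction. The $\mathcal U$-Lagrangian of [9] provides a possibly multivalued substitute for a tangential manifold. Smooth manifolds carrying the second order behaviour occur in [10–12] under additional hypotheses, such as a primal-dual gradient structure, partial smoothness or tilt stability. Formula (1.3) is a splitting lemma of the type of Gromoll and Meyer [13]. The Morse and splitting lemmas of low regularity in [14–16] retain differentiability assumptions on a whole neighbourhood. For (1.3) we need only convexity and the indicatrix at a single point.

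## 2. SECOND EPI DERIVATIVES AND CHARTS

Let $X$ be a normed space with norm $|\cdot|$ and closed unit ball $B$. Let $f:X\to\mathbb R\cup\{\infty\}$ be finite at $x$, let $y^*\in X^*$, and define $g$ by (1.1). The quotients $\Delta_t(h)=g(th)/t^2$ satisfy
$$\Delta_t(\lambda h)=\lambda^2\Delta_{\lambda t}(h)\qquad(\lambda,t>0). \tag{2.1}$$
Their lower epi limit is
$$\underline q(h)=\sup_{\varepsilon>0}\ \liminf_{t\to0^+}\ \inf_{|h'-h|<\varepsilon}\Delta_t(h'),$$
and the upper epi limit $\overline q$ is obtained by writing $\limsup$ for $\liminf$. Both take values in $[-\infty,\infty]$, are lower semicontinuous, and are positively homogeneous of degree 2. If they coincide, their common value $q$ is the *second epi derivative* of $f$ at $x$ relative to $y^*$. Equivalently, for every $h$ and every sequence $t_j\to0^+$:

(α) $\limsup\Delta_{t_j}(h_j)\le q(h)$ for some sequence $h_j\to h$;

(β) $\liminf\Delta_{t_j}(h_j)\ge q(h)$ for all sequences $h_j\to h$.

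*Definition 2.1.* A *chart* is a homeomorphism $\Phi$ between open neighbourhoods of $0$ such that $\Phi(z)=z+o(|z|)$. A *$C^1$ chart* is a chart which is a $C^1$ diffeomorphism. Two functions $g_0,g_1$ are *equivalent* if $g_1\circ\Phi=g_0$ near $0$ for some chart $\Phi$.

*Remark 1.* Inverses and compositions of charts are charts. Moreover, $\Phi(th)/t\to h$ uniformly on bounded sets. Equivalent functions therefore have the same $\underline q$ and the same $\overline q$.

*Remark 2.* In $\mathbb R^d$, $\partial$ denotes the limiting subdifferential [2]. A locally Lipschitz $f$ is *prox-regular* at $x$ for $y^*\in\partial f(x)$ if there are $r\ge0$ and $\rho>0$ such that
$$g(p')\ge g(p)+\langle\xi,p'-p\rangle-r|p'-p|^2\qquad(p,p'\in\rho B,\ \xi\in\partial g(p)\cap\rho B); \tag{2.2}$$
see [17]. All lower $C^2$ functions have this property.

## 3. THE DUPIN INDICATRIX

A saddle-shaped surface has to be cut on both sides of its tangent plane. Accordingly we set
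$$\Gamma_t^\pm=\{h:\Delta_t(h)\le\pm\tfrac12\}.$$
The lower Kuratowski limit of $\Gamma_t^\pm$ consists of those $h$ for which $\operatorname{dist}(h,\Gamma_t^\pm)\to0$ as $t\to0^+$. For the upper limit this is required only along some sequence. We say that the *Dupin indicatrix exists* if, for each sign, the two limits coincide, and we denote them by $\mathrm{Ind}^\pm$.

If $f$ is convex and $y^*\in\partial f(x)$, then $\Gamma_t^-$ is empty. This is then the definition of [4, 5], and we write $\mathrm{Ind}=\mathrm{Ind}^+$.

**THEOREM 3.1.** Consider the following statements.

(a) The Dupin indicatrix of $f$ at $x$ relative to $y^*$ exists.

(b) $f$ has a second epi derivative $q$ at $x$ relative to $y^*$.

(c) There is a $C^1$ chart $\Phi$ such that $g(\Phi(th))/t^2\to\underline q(h)$ as $t\to0^+$, for every $h$.

For every $f$ as in Section 2, (a) and (b) are equivalent, and they imply
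$$\mathrm{Ind}^\pm=\{q\le\pm\tfrac12\}. \tag{3.1}$$

Suppose that $X=\mathbb R^d$, that $y^*\in\partial f(x)$, and that $f$ is either convex (the value $\infty$ being permitted), or locally Lipschitz and prox-regular at $x$ for $y^*$. Then all three statements are equivalent. When they hold, $\Phi$ may be chosen of class $C^\infty$ off the origin and, if $\operatorname{dom}q$ is a subspace $L$, such that
$$g(\Phi(z))=q(z)+o(|z|^2)\qquad(z\in L,\ z\to0). \tag{3.2}$$

*Proof.* (1) Let $\mu=\pm\frac12$. The definitions give
$$\{\overline q<\mu\}\subset\liminf_{t\to0^+}\{\Delta_t\le\mu\}\subset\{\overline q\le\mu\}.$$
If $\overline q(h)\le\mu$, then $\overline q(\lambda h)<\mu$, where we take $0<\lambda<1$ for $\mu>0$ and $\lambda>1$ for $\mu<0$. The middle set is closed, so letting $\lambda\to1$ shows that it equals $\{\overline q\le\mu\}$. In the same way, $\limsup\{\Delta_t\le\mu\}=\{\underline q\le\mu\}$.

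A function which is positively homogeneous of degree 2 is determined by its sublevel sets at the heights $\pm\frac12$, since those at all other nonzero heights are dilates of them. This proves the equivalence of (a) and (b), and (3.1). Also, (c) gives $\overline q\le\underline q$, and hence (b).

(2) Assume (b), with $f$ convex on $\mathbb R^d$. Then $g$ and $q$ are convex, nonnegative, and zero at $0$. Let $D=\operatorname{dom}q$ and let $L$ be its linear span. If $L=\{0\}$, the identity is the required chart, so suppose $L\ne\{0\}$.

Choose $c$ in the relative interior $\operatorname{ri}D$ with $|c|\le1$ and $q(c)\le1$. For $0<\varepsilon\le1$, put $T_\varepsilon h=(1-\varepsilon)h+\varepsilon c$ if $D\ne L$, and $T_\varepsilon h=h$ if $D=L$. In either case $q(T_\varepsilon h)\le q(h)+\varepsilon$, and $A=T_\varepsilon(\overline D\cap2B)$ is a compact subset of $\operatorname{ri}D$.

Since $q$ is continuous on $\operatorname{ri}D$, we may cover $A$ by the interiors, relative to $L$, of finitely many simplices in $\operatorname{ri}D$ on each of which $q$ oscillates by at most $\varepsilon$. Take nonnegative smooth functions on $L$, supported in these interiors, with sum 1 on $A$. Multiply each by the barycentric coordinates of its simplex, and compose with the orthogonal projection onto $L$. We obtain finitely many vertices $h_i\in D$ and nonnegative functions $\psi_i\in C^\infty(\mathbb R^d)$ such that, for $h\in A$,
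$$\sum_i\psi_i(h)=1,\qquad\sum_i\psi_i(h)h_i=h,\qquad\sum_i\psi_i(h)q(h_i)\le q(h)+\varepsilon. \tag{3.3}$$

Let $t_m=2^{-m}$. By (α) there are $h_{i,m}\to h_i$ with $\Delta_{t_m}(h_{i,m})\le q(h_i)+\varepsilon$ for large $m$. Define
$$E_{\varepsilon,m}(h)=T_\varepsilon h-h+\sum_i\psi_i(T_\varepsilon h)(h_{i,m}-h_i).$$
For $h\in D\cap2B$, (3.3) shows that $h+E_{\varepsilon,m}(h)$ is the convex combination $\sum_i\psi_i(T_\varepsilon h)h_{i,m}$. Consequently, for large $m$,
$$\Delta_{t_m}(h+E_{\varepsilon,m}(h))\le q(h)+3\varepsilon\qquad(h\in2B), \tag{3.4}$$
the inequality being trivial when $h\notin D$.

Let $\|\cdot\|_k$ be the largest of the supremum norms on $2B$ of the derivatives of orders $0,\dots,k$. The $\psi_i$ do not depend on $m$, so $\limsup_m\|E_{\varepsilon,m}\|_k\le3\varepsilon$ for every $k$.

(3) Choose $m_1<m_2<\cdots$ such that, for $m\ge m_k$, (3.4) holds with $\varepsilon=1/k$ and $\|E_{1/k,m}\|_k\le4/k$. Put $E_m=E_{1/k,m}$ for $m_k\le m<m_{k+1}$. Let $\chi\ge0$ be smooth and supported in $\{\frac12\le|h|\le2\}$, with $\sum_{m\in\mathbb Z}\chi(2^mz)=1$ for $z\ne0$. Set
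$$\Phi(z)=z+\sum_{m\ge m_1}\chi(z/t_m)\,t_mE_m(z/t_m).$$
Only the at most three indices with $|z|/2\le t_m\le2|z|$ contribute at $z$. Hence $\Phi$ is smooth off $0$, and
$$\nabla^k(\Phi-\mathrm{id})(z)=o(|z|^{1-k})\qquad(k=0,1,\dots).$$
The cases $k=0,1$ and the inverse function theorem show that $\Phi$ restricts to a $C^1$ chart.

For small $z\ne0$, $\Phi(z)$ is a convex combination of the points $z+t_mE_m(z/t_m)$. By (3.4) and the homogeneity of $q$,
$$g(\Phi(z))\le q(z)+o(|z|^2).$$
Together with (β), this proves (c). If $D=L$, then $q$ is continuous on $L$, and we even get $g(\Phi(t_jl_j))/t_j^2\to q(h)$ for all sequences $t_j\to0^+$ and $l_j\to h$ in $L$. By compactness of the unit sphere, this is (3.2).

(4) Finally assume (b), with $f$ locally Lipschitz and prox-regular. We pass to a convex minorant, an idea underlying variational convexity [18]. Adding $r|\cdot|^2$ to $g$ adds $r|h|^2$ to all the limits in question. After decreasing $\rho$ we may therefore assume (2.2) with $r=0$. In particular, $g\ge0$ on $\rho B$. Consider the Pasch–Hausdorff envelope
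$$\hat g(z)=\min_{p\in\rho B}\{g(p)+\rho|z-p|\}.$$

Let $|z|<\rho/2$ and let $p$ attain the minimum. Comparison with $0$ gives $|z-p|\le|z|$, so $|p|<\rho$. Fermat's rule and the sum rule for locally Lipschitz functions provide $\xi\in\partial g(p)$ with $|\xi|\le\rho$ and $\langle\xi,z-p\rangle=\rho|z-p|$. For $p'\in\rho B$ and any $z'$, (2.2) yields
$$g(p')+\rho|z'-p'|\ge g(p)+\langle\xi,z'-p\rangle=\hat g(z)+\langle\xi,z'-z\rangle.$$
Thus $\hat g$ is convex on $\{|z|<\rho/2\}$. We redefine it as $\infty$ outside $(\rho/3)B$, and denote its quotients by $\hat\Delta_t$.

Given $t_j\to0^+$ and $h_j\to h$, there are, for large $j$, points $p_j$ with
$$\hat\Delta_{t_j}(h_j)=\Delta_{t_j}(p_j)+\rho|h_j-p_j|/t_j, \tag{3.5}$$
both terms being nonnegative. Along any subsequence on which the left side is bounded, $p_j\to h$. Hence (β) passes from $g$ to $\hat g$. So does (α), because $\hat g\le g$ near $0$. Thus $\hat g$ has second epi derivative $q$.

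Let $\Phi$ be the chart constructed for $\hat g$ in (3). Fix $h\in\operatorname{dom}q$ and take $h_j=\Phi(t_jh)/t_j$. The left side of (3.5) tends to $q(h)$, so (β) forces $|h_j-p_j|=o(t_j)$ and $\Delta_{t_j}(p_j)\to q(h)$. If $M$ is a Lipschitz constant of $g$ near $0$, then
$$|\Delta_{t_j}(h_j)-\Delta_{t_j}(p_j)|\le M|h_j-p_j|/t_j\to0.$$
This proves (c) on $\operatorname{dom}q$, and (β) proves it elsewhere. If $\operatorname{dom}q=L$, the same argument with $h_j=\Phi(t_jl_j)/t_j$, where $l_j\to h$ in $L$, gives (3.2). ■

*Remark 1.* By remark 1 of Section 2, (c) says that $g\circ\Phi$, which need not be convex, satisfies equality (4.5) of [5]. This is the strong form of the side condition of [4]. In the new coordinates, normal sections and parallel sections produce the same indicatrix.

*Remark 2.* In the situation of (3.2), $\Phi(L)$ is near $0$ a $C^1$ manifold tangent to $L$. Write it as the graph of a $C^1$ map $\varphi$ from a neighbourhood of $0$ in $L$ to $L^\perp$. Since $q$ is continuous and homogeneous on $L$,
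$$\varphi(l)=o(|l|),\qquad g(l+\varphi(l))=q(l)+o(|l|^2). \tag{3.6}$$
In particular, for these functions a generalized Hessian always comes from an ordinary Taylor expansion along a $C^1$ manifold.

## 4. THE NORMAL FORM

We now ask when the sections of a convex function determine it up to a chart. Matching sections radially does not suffice, since two thin convex sets can be close while their radial functions differ widely. We match them along normal rays instead.

**LEMMA 4.1.** Let $g_0,g_1:\mathbb R^d\to[0,\infty)$ be convex functions with the same zero set $Z\ni0$, and put $S_i(s)=\{g_i\le s\}$. Then $g_0$ and $g_1$ are equivalent if and only if
$$\operatorname{dist}\big(z,S_{1-i}(g_i(z))\big)=o(|z|)\qquad(z\to0,\ i=0,1). \tag{4.1}$$

*Proof.* If $g_1\circ\Phi=g_0$, the points $\Phi(z)$ and $\Phi^{-1}(z)$ give (4.1). Conversely, assume (4.1).

(1) Convexity gives $S_i(s)\subset S_i(s')\subset(s'/s)S_i(s)$ for $0<s\le s'$. For $0<s\le\frac14$ let
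$$C_i(s)=S_i\big(s/(1+s)\big),\qquad d_i(z,s)=\operatorname{dist}(z,C_i(s)).$$
Then $0\in\operatorname{int}C_i(s)$ and $S_i(s)\subset(1+s)C_i(s)$. The inclusions also show that $C_i(s)$ is Kuratowski continuous in $s$. Hence $d_i$ and the nearest point projection onto $C_i(s)$ are continuous in $(z,s)$. As $s\downarrow0$, both $d_i(\cdot,s)$ increase to $\operatorname{dist}(\cdot,Z)$, uniformly on compact sets.

The projection $p$ of $z$ onto $C_i(s)$ satisfies $|p|\le|z|$ and $S_{1-i}(g_i(p))\subset C_{1-i}(s)$. Applying (4.1) at $p$, we find
$$e(z,s):=|d_0(z,s)-d_1(z,s)|=o(|z|),\quad\text{uniformly in }s.$$
Fix $\rho>0$ with $e(z,s)\le|z|/32$ on $\rho B$, and define
$$\delta(z,s)=s|z|+\max_{z'\in\rho B}\{4e(z',s)-\tfrac14|z-z'|\}.$$
This function is continuous, and it is $\frac12$-Lipschitz in $z$. For $z\in\rho B$ the maximum is at least $4e(z,s)\ge0$, and is therefore attained at a point with $|z'|\le2|z|$. It follows that $\delta(0,s)=0$ and that, on $\rho B$,
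$$4e(z,s)+s|z|\le\delta(z,s)\le s|z|+o(|z|), \tag{4.2}$$
uniformly in $s$. Moreover, $\delta(\cdot,s)\to0$ uniformly on $\rho B$ as $s\to0$.

(2) Fix $s$ and suppress it from the notation. An *$i$-ray* is a half-line $\{p+\tau\nu:\tau>0\}$, where $p$ is a boundary point of $C_i$ and $\nu$ is an outer unit normal at $p$. Each point outside $C_i$ lies on exactly one $i$-ray, and $d_i(p+\tau\nu)=\tau$.

*Each $i$-ray contains exactly one point at which $g_i=s$, and there $\tau\le s|p|$.* Indeed, $p+\tau\nu\in S_i(s)\subset(1+s)C_i$ implies $\tau\le s\langle\nu,p\rangle$. Since $g_i(p)<s$, the assertion follows from convexity.

*If $|p|\le\rho/2$, the ray contains exactly one point $\zeta$ of $\Sigma=\{d_0+d_1=\delta\}$.* To see this, let $F(\tau)$ be the value of $d_0+d_1-\delta$ at $p+\tau\nu$. As $p\ne0$, (4.2) gives $F(0)<0$. Also $F(\tau)\ge\tau/2-\delta(p)$. Thus $F$ has a first zero $\tau$, and
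$$0<\tau\le2\delta(p)\le|p|. \tag{4.3}$$
The corresponding point $\zeta$ lies in $\rho B$. Hence $e(\zeta)\le\delta(\zeta)/4$, and
$$0<\tfrac38\delta(\zeta)\le d_0(\zeta),\,d_1(\zeta)\le\tfrac58\delta(\zeta). \tag{4.4}$$
Since $\tau=d_i(\zeta)$, we obtain
$$d_{1-i}(p)\le\tfrac14\delta(p)\le\tfrac14\big(\delta(\zeta)+\tfrac12\tau\big)\le\tfrac{21}{64}\delta(\zeta)<d_{1-i}(\zeta).$$
The convex function $d_{1-i}$ is therefore increasing along the ray beyond $\zeta$. There $d_i$ has slope 1 and $\delta$ is $\frac12$-Lipschitz, so $F$ is strictly increasing. This proves uniqueness.

Each of the two points just found is the unique zero of a continuous function which changes sign there. Both therefore depend continuously on $(p,\nu,s)$.

(3) Let $W=\{z:|z|<\rho/4,\ g_0(z)<\frac14,\ g_1(z)<\frac14\}$. We define $\Phi_i$ on $W$, starting with $\Phi_i(z)=z$ for $z\in Z$. For $z\notin Z$, put $s=g_i(z)$, and let $\zeta$ be the point of $\Sigma$ on the $i$-ray through $z$. By (4.4), $\zeta$ lies on a $(1-i)$-ray. Let $\Phi_i(z)$ be the point of that ray at which $g_{1-i}=s$.

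Then $g_{1-i}\circ\Phi_i=g_i$, and $\Phi_i$ is continuous off $Z$. If $p,p'$ are the initial points of the two rays, then $|p|\le|z|$ and $|p'|\le|\zeta|\le2|z|$. By (2),
$$|z-p|\le s|z|,\quad|p-\zeta|\le2\delta(p,s),\quad|\zeta-p'|\le\tfrac53|p-\zeta|,\quad|p'-\Phi_i(z)|\le2s|z|.$$
Thus
$$|\Phi_i(z)-z|\le3s|z|+6\delta(p,s).$$
As $z$ approaches a point of $Z$, $s$ tends to $0$. So $\Phi_i$ is continuous at the points of $Z$ as well, and (4.2) gives $\Phi_i(z)=z+o(|z|)$.

Finally, the uniqueness statements in (2) show that $\Phi_{1-i}(\Phi_i(z))=z$ whenever $z$ and $\Phi_i(z)$ lie in $W$. Hence $\Phi_0$ is a homeomorphism of $W\cap\Phi_0^{-1}(W)$ onto $W\cap\Phi_1^{-1}(W)$, and it is the required chart. ■

Let $\mathbb R^d=N\oplus U\oplus V$ be an orthogonal decomposition, trivial summands being allowed. Let $K$ be a compact convex neighbourhood of $0$ in $U$, with gauge $\gamma_K$. Every nonempty closed convex set which is symmetric about $0$ has the form $N+K$.

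**THEOREM 4.2.** Let $f:\mathbb R^d\to\mathbb R$ be convex and $y^*\in\partial f(x)$. The following are equivalent.

(a) The Dupin indicatrix exists and equals $N+K$.

(b) There are a chart $\Phi$ and convex functions $a:N\to[0,\infty)$ and $b:V\to[0,\infty)$, vanishing at $0$, such that $a(n)/|n|^2\to0$ and $b(v)/|v|^2\to\infty$ at the origin, and
$$g(\Phi(n+u+v))=a(n)+\tfrac12\gamma_K(u)^2+b(v) \tag{4.5}$$
for all small $n\in N$, $u\in U$, $v\in V$.

In this case one may take
$$a(n)=\min_{w\in N^\perp}g(n+w),\qquad b(v)=g(v). \tag{4.6}$$

*Proof.* (1) Define $q(n+u+v)$ to be $\frac12\gamma_K(u)^2$ if $v=0$, and $\infty$ otherwise. For $a,b$ as in (b), the right side $\tilde g$ of (4.5) satisfies (α) and (β) with this $q$. So (b) implies (a), by invariance under charts and theorem 3.1.

(2) Assume (a). By theorem 3.1, $g$ has second epi derivative $q$. Let $L=N\oplus U$ and put $\sigma(l)=l+\varphi(l)$, with $\varphi$ as in (3.6).

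If $g(z)=0$, then $g$ vanishes on $[0,z]$, so $q(z)=0$. The zero set $Z$ of $g$ is thus contained in $N$, and $g$ is coercive on $N^\perp$. Since $2g(w/2)\le g(n+w)+g(-n)$, the minimum in (4.6) is attained, say at $n+w(n)$.

The functions (4.6) are finite, nonnegative and convex. We have $a(n)\le g(\sigma(n))=o(|n|^2)$, while (β) gives $b(v)/|v|^2\to\infty$. Hence $\tilde g$ has second epi derivative $q$, and its zero set is $Z$.

Moreover, $g(n+w(n))=o(|n+w(n)|^2)$. For $n\to0$ the points $n+w(n)$ tend to $0$, by the coercivity just noted. By (β), all their limiting directions belong to $N$. This means that
$$w(n)=o(|n|). \tag{4.7}$$

(3) It remains to verify (4.1) for $g$ and $\tilde g$. Let $G$ be either function and $G'$ the other. Take nonzero $z_j\to0$ and put $t_j=|z_j|$. Passing to a subsequence, we may assume that
$$z_j/t_j\to h,\qquad G(z_j)/t_j^2\to\kappa\in[0,\infty].$$
For each fixed $0<\varepsilon<1$, it suffices to find points $z_j'$ such that, for large $j$,
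$$G'(z_j')\le G(z_j),\qquad|z_j'-z_j|\le\varepsilon t_j+o(t_j). \tag{4.8}$$

Suppose $0<\kappa<\infty$. By (β), $q(h)\le\kappa$, and so $q((1-\varepsilon)h)<\kappa$. Condition (α) for $G'$ at $(1-\varepsilon)h$ gives (4.8).

Suppose $\kappa=0$. Then $h\in N$, so the $N$-component $n_j$ of $z_j$ satisfies $n_j=z_j+o(t_j)$. For either choice of $G$ we have $a(n_j)\le G(z_j)$. Take $z_j'=n_j$ if $G'=\tilde g$, and $z_j'=n_j+w(n_j)$ if $G'=g$. Then $G'(z_j')=a(n_j)$, and (4.8) follows from (4.7).

Suppose $\kappa=\infty$, and write $z_j=l_j+v_j$ with $l_j\in L$, $v_j\in V$. If $G=\tilde g$, take
$$z_j'=(1-\varepsilon)v_j+\varepsilon\sigma(l_j/\varepsilon).$$
If $G=g$, take $z_j'=l_j+v_j'$, where
$$v_j'=(1-\varepsilon)z_j+\varepsilon\sigma\big(-(1-\varepsilon)l_j/\varepsilon\big).$$
Notice that $v_j'\in V$. In both cases $z_j'-z_j=-\varepsilon v_j+o(t_j)$.

Both $g(\sigma(l))$ and $\tilde g(l)$ are $O(|l|^2)$ on $L$, and $\tilde g(l+v)=\tilde g(l)+g(v)$. Convexity of $g$ therefore gives, in both cases,
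$$G'(z_j')\le(1-\varepsilon)G(z_j)+O(t_j^2).$$
Since $\kappa=\infty$, this proves (4.8). Lemma 4.1 now provides $\Phi$. ■

*Remark.* The theorem does not require $x$ to be an isolated minimizer of $f-\langle y^*,\cdot\rangle$. For indicatrices not of the form $N+K$, such as half-spaces, it shows that (4.5) is impossible. We give no exact normal form in that case, but theorem 3.1(c) still applies.

## 5. CONSEQUENCES

We first show that the *flat part* $a$ and the *steep part* $b$ in (4.6) carry exactly the information which the indicatrix omits.

**PROPOSITION 5.1.** Let $g_0,g_1:\mathbb R^d\to[0,\infty)$ be convex, with the same zero set containing $0$. Suppose $g_0$ has indicatrix $N+K$ at $0$ relative to $0$. Then $g_0$ and $g_1$ are equivalent if and only if they have the same indicatrix, their flat parts are equivalent on $N$, and their steep parts are equivalent on $V$.

*Proof.* Sufficiency follows from theorem 4.2 by taking a product of charts. Conversely, equivalent functions have the same indicatrix. Their normal forms then satisfy $\tilde g_1\circ\Theta=\tilde g_0$ for a chart $\Theta$. For small $n\in N$, the $N$-component $n'$ of $\Theta(n)$ satisfies
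$$n'=n+o(|n|),\qquad a_1(n')\le\tilde g_1(\Theta(n))=a_0(n).$$
Using $\Theta^{-1}$ as well, we obtain (4.1) for $a_0,a_1$. These functions have the same zero set, so lemma 4.1 applies. The argument on $V$ is identical. ■

Next we relate the smoothness of the chart in theorem 3.1 to the speed at which the sections converge.

**PROPOSITION 5.2.** Let $f$ be convex on $\mathbb R^d$ and $y^*\in\partial f(x)$. Suppose that $q$ exists and that its domain is a subspace. For $\theta>0$ the following are equivalent.

(a) $\operatorname{dist}(h,\Gamma_t^+)=o(t^\theta)$ whenever $q(h)<\frac12$.

(b) Some chart satisfying (1.2) has $\Phi(z)=z+o(|z|^{1+\theta})$.

(c) Some chart satisfying (1.2) is smooth off $0$, with $\nabla^k(\Phi-\mathrm{id})(z)=o(|z|^{1+\theta-k})$ for all $k\ge0$.

*Proof.* Clearly (c) implies (b). If $q(h)<\frac12$, then (1.2) gives $\Phi(th)/t\in\Gamma_t^+$ for small $t$, so (b) implies (a).

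Assume (a), and return to part (2) of the proof of theorem 3.1, where now $T_\varepsilon$ is the identity. For $\lambda=(2q(h_i)+2\varepsilon)^{1/2}$ we have $q(h_i/\lambda)<\frac12$, and (2.1) gives
$$\{\Delta_t\le q(h_i)+\varepsilon\}=\lambda\Gamma^+_{\lambda t}.$$
We may thus choose $h_{i,m}=h_i+o(t_m^\theta)$. In part (3) we can then require $\|E_{1/k,m}\|_k\le t_m^\theta/k$ for $m\ge m_k$, which yields (c). ■

Finally, the hypotheses of theorem 4.2 hold for almost every linear perturbation of a finite convex function.

**PROPOSITION 5.3.** Let $f:\mathbb R^d\to\mathbb R$ be convex. For almost every $y^*\in\mathbb R^d$ and every $x$ with $y^*\in\partial f(x)$, there are a subspace $U$, a positive definite symmetric operator $T$ on $U$, and a chart $\Phi$ such that, near $0$,
$$g(\Phi(u+v))=\tfrac12\langle Tu,u\rangle+g(v)\qquad(u\in U,\ v\in U^\perp).$$
Moreover, (3.6) holds with $L=U$ and $q(u)=\frac12\langle Tu,u\rangle$.

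*Proof.* The boundary of $\operatorname{dom}f^*$ is a null set. By Alexandrov's theorem [2, theorem 13.51], $f^*$ has a second order Taylor expansion at almost every interior point $y^*$ of its domain. Let $H$ be its Hessian at such a point. Necessarily $x=\nabla f^*(y^*)$.

The conjugates of the $\Delta_t$ are the second order difference quotients of $f^*$, and they epi converge to $\frac12\langle H\cdot,\cdot\rangle$. Conjugation preserves epi convergence of proper lower semicontinuous convex functions [2, theorem 11.34]. Hence $q$ exists, has domain $U=\operatorname{ran}H$, and is given there by $T=(H|_U)^{-1}$. Apply theorems 3.1 and 4.2, with $N=\{0\}$. ■

## 6. EXAMPLES

The following examples show that the regularity of the charts cannot be improved in general, and that the main hypotheses cannot be omitted.

*Example 6.1.* The class $C^1$ in theorem 3.1 is optimal, even when $f$ is finite and convex and has a generalized Hessian. Let $\omega$ be continuous and increasing on $[0,\infty)$, with $\omega(0)=0$. Define even convex functions
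$$w(u)=\int_0^{|u|}\sqrt{\omega(4s)+s}\,ds,\qquad b(v)=\int_0^{|v|}\sqrt{s\,w^{-1}(s)}\,ds,$$
where $w^{-1}$ is the inverse of $w$ on $[0,\infty)$. Then $w(u)=o(|u|)$, $b(v)/v^2\to\infty$, and $b(w(u))\le w(u)^{3/2}|u|^{1/2}=o(u^2)$. Put
$$g(u,v)=\tfrac12u^2+\max\{w(u)-v,0\}+b(v).$$
We have $g(u,v)\ge\frac12u^2+b(v)$ and $g(u,w(u))=\frac12u^2+o(u^2)$. Thus $q(u,0)=\frac12u^2$, and $q=\infty$ off the $u$-axis.

If a chart satisfies (1.2) and $\Phi(t,0)=(u_t,v_t)$, then $u_t/t\to1$ and
$$v_t\ge w(u_t)-o(t^2)\ge\tfrac t4\sqrt{\omega(t)+t/4}-o(t^2).$$
So $v_t$ is not $O(t\omega(t))$, and $\Phi'$ cannot have a modulus of continuity $O(\omega)$.

*Example 6.2.* Both sheets of the indicatrix are needed. For each of the functions $\pm z^2(2+\sin\log|z|)$ on $\mathbb R$, one of the families $\Gamma_t^\pm$ is constant, but there is no second epi derivative at $0$.

Prox-regularity cannot be omitted from the second part of theorem 3.1. The locally Lipschitz function $g(z)=z^2\sin(1/z)$ has $q(h)=-h^2$. For any chart, however, $g(\Phi(t))$ vanishes along a sequence $t\to0^+$.

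*Example 6.3.* Nor can Lipschitz continuity be omitted in the prox-regular case. Let $w$ be the piecewise linear interpolant of $u^4$ at the points $\pm2^j$, $j\in\mathbb Z$, with $w(0)=0$. Put $g(u,v)=w(u)$ if $v=w(u)$, and $g=\infty$ otherwise.

If $(\xi,\mu)\in\partial g(u,w(u))$ and $|\mu|<1$, then $\xi$ is a subgradient of the convex function $(1-\mu)w$ at $u$. Hence (2.2) holds with $r=0$. The second epi derivative is the indicator function of the $u$-axis. A $C^1$ chart satisfying (1.2) would map an initial segment of the positive $u$-axis into the graph of $w$, which is impossible because of the corners.

*Example 6.4.* Statement (c) of theorem 3.1 can fail for a Lipschitz convex function on any infinite-dimensional separable Banach space. Take a compact symmetric convex set $C$ with dense span, and let $g=\operatorname{dist}(\cdot,C)$. Then $q=0$.

Suppose a chart satisfies (1.2). By Baire's theorem there are a ball $B'\subset B$ and $t_0>0$ such that $g(\Phi(th))\le t^2$ for $h\in B'$ and $0<t\le t_0$. Choose an infinite $\eta$-separated subset of $B'$, for some $\eta>0$. For small $t$, its image under $h\mapsto\Phi(th)$ is $(t\eta/2)$-separated and lies within distance $t^2$ of $C$. When $t<\eta/4$, this contradicts compactness.

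*Example 6.5.* The chart in theorem 4.2 cannot always be a $C^1$ chart. For $w$ as in example 6.3, the convex function $\frac12u^2+w(u)$ has normal form $\frac12u^2$, but has corners arbitrarily close to $0$.

Theorem 4.2 also fails without convexity, even for $C^{1,1}$ functions. Let $\chi$ be smooth on $\mathbb R^2$, equal to 1 near $0$, and supported in the open unit disc. For $z=(n,u)$ put
$$g(z)=\tfrac12u^2\Big(1-\sum_{j\ge2}\chi\big(4^j(z-(2^{-j},0))\big)\Big).$$
The supports are disjoint, and $|u|\le4^{-j}$ on the $j$th one. Hence $g$ is of class $C^{1,1}$ and $g(z)=\frac12u^2+O(|z|^4)$. Its indicatrix is the strip $\{|u|\le1\}$. But $g$ vanishes on open discs arbitrarily close to $0$, whereas a function $a(n)+\frac12u^2$ is constant on no nonempty open set.

## REFERENCES

1. ROCKAFELLAR R. T., First- and second-order epi-differentiability in nonlinear programming, *Trans. Am. math. Soc.* **307**, 75–108 (1988).
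2. ROCKAFELLAR R. T. & WETS R. J.-B., *Variational Analysis*. Springer, Berlin (1998).
3. BUSEMANN H. & FELLER W., Krümmungseigenschaften konvexer Flächen, *Acta math.* **66**, 1–47 (1936).
4. HIRIART-URRUTY J.-B. & SEEGER A., The second-order subdifferential and the Dupin indicatrices of a non-differentiable convex function, *Proc. London math. Soc.* **58**, 351–365 (1989).
5. NOLL D., Second order epi derivatives and the Dupin indicatrix for nonsmooth functions, *Nonlinear Analysis* **24**, 563–573 (1995).
6. MOUSSAOUI M. & SEEGER A., Second-order subgradients of convex integral functionals, *Trans. Am. math. Soc.* **351**, 3687–3711 (1999).
7. MOHAMMADI A. & SARABI M. E., Twice epi-differentiability of extended-real-valued functions with applications in composite optimization, *SIAM J. Optim.* **30**, 2379–2409 (2020).
8. NOLL D., Generalized second fundamental form for Lipschitzian hypersurfaces by way of second epi derivatives, *Can. Math. Bull.* **35**, 523–536 (1992).
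9. LEMARÉCHAL C., OUSTRY F. & SAGASTIZÁBAL C., The $\mathcal U$-Lagrangian of a convex function, *Trans. Am. math. Soc.* **352**, 711–729 (2000).
10. MIFFLIN R. & SAGASTIZÁBAL C., On the relation between $\mathcal U$-Hessians and second-order epi-derivatives, *Eur. J. Oper. Res.* **157**, 28–38 (2004).
11. LEWIS A. S., Active sets, nonsmoothness, and sensitivity, *SIAM J. Optim.* **13**, 702–725 (2002).
12. EBERHARD A., LUO Y. & LIU S., On partial smoothness, tilt stability and the $\mathcal{VU}$-decomposition, *Math. Program.* **175**, 155–196 (2019).
13. GROMOLL D. & MEYER W., On differentiable functions with isolated critical points, *Topology* **8**, 361–369 (1969).
14. IOFFE A. & SCHWARTZMAN E., Parametric Morse lemmas for $C^{1,1}$-functions, *Contemp. Math.* **204**, 139–147 (1997).
15. DUC D. M., HUNG T. V. & KHAI N. T., Morse–Palais lemma for nonsmooth functionals on normed spaces, *Proc. Am. math. Soc.* **135**, 921–927 (2007).
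16. LU G., The splitting lemmas for nonsmooth functionals on Hilbert spaces I, *Discrete Contin. Dyn. Syst.* **33**, 2939–2990 (2013).
17. POLIQUIN R. A. & ROCKAFELLAR R. T., Prox-regular functions in variational analysis, *Trans. Am. math. Soc.* **348**, 1805–1838 (1996).
18. ROCKAFELLAR R. T., Variational convexity and the local monotonicity of subgradient mappings, *Vietnam J. Math.* **47**, 547–561 (2019).
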